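# Almost Linear Time Controller Synthesis for Linearly Solvable Chains with Trigonometric Data and Fixed Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper removes the curse of dimensionality, with worst-case guarantees, for a class of nonlinear stochastic control problems. The system is a linearly solvable chain of $N$ subsystems with constant input matrices and nearest-neighbor coupling in the drift and the cost. The subsystem dimension, horizon, noise level and bounds on the data are fixed. No convexity, weak coupling or full actuation is assumed. For smooth data with bounded derivatives and bounded coupling, the influence of one subsystem on the optimal input of another is shown to decay exponentially with their distance. For trigonometric polynomial data of bounded degree, a deterministic algorithm computes a subsolution and a supersolution of the Hamilton-Jacobi-Bellman equation that differ by at most $\epsilon$ at every state. It also returns an $\epsilon$-optimal feedback with communication radius $O(\log(N/\epsilon))$, and it uses $N(N/\epsilon)^{o(1)}$ exact arithmetic operations. For the same data, the value function has tensor train approximations of rank $(N/\epsilon)^{o(1)}$ with root mean square error $\epsilon$. Examples show that the noise, the chain structure and the choice of representation all matter.

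## I. INTRODUCTION

The Hamilton-Jacobi-Bellman (HJB) equation yields globally optimal feedback, but general methods for solving it take time exponential in the state dimension. When the noise is matched to the control penalty, a logarithmic transformation makes the equation linear [1]–[3]. Leong, Horowitz and Burdick [4], [5] relaxed this linear equation to two inequalities. They showed that solutions of the inequalities bracket the value function and give a controller with a guaranteed cost, and they searched for polynomial solutions by sum of squares programming. To reach higher dimensions, they proposed selecting the monomials and combining their method with the low rank solver of [6].

The obstacle to this proposal is that the accuracy must be *relative*. In a network of $N$ subsystems the value $V$ is typically of order $N$. The solution $\Psi=e^{-V/\lambda}$ of the linear equation is then exponentially small, and the controller is its logarithmic derivative. Section V gives a chain for which every useful approximation of $\Psi$ needs exponentially many monomials, and exponentially many terms in the format of [6].

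This paper shows that the goal can nevertheless be reached with a different representation. The setting is a chain with constant input matrices, a fixed finite horizon, a fixed noise level and fixed bounds on the data. There are three results.

1. For data with bounded derivatives and bounded coupling, the optimal feedback is exponentially local, uniformly in the state and in $N$ (Theorem 5).
2. For trigonometric polynomial data of bounded degree, the two inequalities can be solved with a gap of $\epsilon$ in the value, using $N\exp(O(\sqrt L\log L))$ arithmetic operations, where $L=\log(N/\epsilon)$ (Theorem 10). Here $\epsilon$ bounds the excess cost of the whole network from every initial state. Reading the data already takes $N$ operations.
3. For the same data, the value function has subpolynomial tensor train ranks in mean square (Theorem 11).

The coupling may be strong, the cost may be nonconvex, and any subsystem may lack an actuator.

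Locality of optimal feedback is known for linear-quadratic networks [7], [8]. For nonlinear problems it has been proved near a solution satisfying second order conditions [9], and for regularized Markov decision processes with weak interactions [10]. It is taken as a hypothesis in the approximation theory of [11]. Tensor train solvers perform well on HJB equations [12], [13], but the rank bounds in [13] concern linear-quadratic problems. Sum of squares methods can exploit sparse or tensor train structure once it is given [14], [15]. Within linearly solvable control, the closest work is [16], where agents with independent dynamics are coupled through the terminal cost. We know of no earlier polynomial time algorithm with a uniform guarantee for the class treated here.

Several ideas come from statistical physics. Interacting diffusions were viewed as Gibbs measures on paths in [17]. Decay of correlations in one dimension is classical, and our coupling argument follows [18]. The overlapping window formula is Kikuchi's cluster approximation on a line [19]. The rank estimate adapts a counting argument of Arad, Kitaev, Landau and Vazirani [20]. Kuwahara, Alhambra and Anshu [21] used that argument to obtain a running time of the same form for thermal states of quantum spin chains. Their generators are bounded and self-adjoint, and their errors are measured in Schatten norms. Control requires an unbounded, non-self-adjoint and possibly degenerate generator, together with pointwise relative errors and a differential inequality at every state.

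Section II fixes the model, Section III describes the algorithm, and Section IV proves the three results. Section V contains examples and lower bounds, and Section VI discusses the limitations.

## II. BACKGROUND

### A. Notation

The state is $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^n$. The index $i$ is called a *site*, and $\nabla_i$ is the gradient in $x_i$. The norm $\|F\|_{C^2}$ is the largest supremum of a partial derivative in $x$ of order at most two. The norm $\|F\|_{1,2}$ also includes $\partial_tF$ and the supremum over time. Time derivatives may jump at finitely many times.

For a trigonometric polynomial $F=\sum_k\hat F(k)e^{\mathrm i k\cdot x}$, the degree is the largest $|k|_1$ that occurs, and $\|F\|=\sum_k|\hat F(k)|$.

Constants $C$, $\alpha$ and those implied by $O(\cdot)$ depend only on the parameters $n,A,D,T,\lambda$ introduced below. They never depend on $N$ or $\epsilon$. Running times count exact arithmetic operations and comparisons. Evaluating a controller also uses sines and cosines of the state.

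### B. Linearly Solvable Chains

Consider the system
$$
dx_i=\big(f_i(x_{i-1},x_i,x_{i+1})+G_iu_i\big)dt+B_i\,d\omega_i,\qquad 1\le i\le N. \tag{1}
$$
The $\omega_i$ are independent standard Brownian motions, and $G_i,B_i$ are constant $n\times n$ matrices of any rank. Starting from $x$ at time $t$, a progressively measurable, square integrable control has cost
$$
J(t,x;u)=\mathbb E\Big[\phi(x(T))+\int_t^T\Big(q(x(s))+\tfrac12\sum_iu_i^\top R_iu_i\Big)ds\Big].
$$
Here $R_i\succ0$, $q=\sum_iq_i$ and $\phi=\sum_i\phi_i$, where $q_i,\phi_i$ depend on $(x_{i-1},x_i,x_{i+1})$. Missing neighbors at the ends are omitted. As in [4], there is a $\lambda>0$ with
$$
\lambda G_iR_i^{-1}G_i^\top=B_iB_i^\top=:\Sigma_i . \tag{2}
$$

**Assumption 1.** The functions $f_i,q_i,\phi_i$ are smooth, with bounded derivatives of every positive order. Their first and second derivatives have norm at most $A$. Each of these functions changes by at most $A$ when $x_{i-1}$ and $x_{i+1}$ are changed arbitrarily. The matrices $\Sigma_i$ have norm at most $A$.

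**Assumption 2.** Every component $F$ of $f_i,q_i,\phi_i$ is a real trigonometric polynomial of degree at most $D\ge1$ with $\|F\|\le A$. The matrices $\Sigma_i$ have norm at most $A$.

Assumption 2 implies Assumption 1 with a larger constant. Neither requires $A$ to be small.

Define
$$
\Lambda=\tfrac12\sum_i\operatorname{Tr}(\Sigma_i\nabla_i^2),\qquad W=\sum_iW_i,\qquad W_i=f_i^\top\nabla_i-q_i/\lambda .
$$
The HJB residual of a function $U$ is
$$
\mathcal H(U)=\partial_tU+\Lambda U+\sum_iH_i(\nabla_iU),\qquad
H_i(v)=q_i+f_i^\top v-\frac{1}{2\lambda}v^\top\Sigma_iv .
$$
For positive $\Psi$, direct substitution gives
$$
\mathcal H(-\lambda\log\Psi)=-\frac{\lambda}{\Psi}(\partial_t+\Lambda+W)\Psi. \tag{3}
$$

Let $X$ be the solution of (1) with $u=0$ and $X(0)=x$. The Feynman-Kac semigroup and the *desirability function* are
$$
P_sF(x)=\mathbb E\big[F(X(s))e^{-\int_0^sq(X)/\lambda}\big],\qquad \Psi^*(t,\cdot)=P_{T-t}e^{-\phi/\lambda}.
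$$
The noise is additive, so $X$ is defined for every continuous noise path. By Gronwall's inequality, its first and second partial derivatives in $x$ are bounded by $C$ in the $\ell^1$ norm over sites. Differentiation under the expectation and the Markov property show that $\Psi^*$ is a classical solution of $(\partial_t+\Lambda+W)\Psi^*=0$. Thus $V^*=-\lambda\log\Psi^*$ has bounded gradient and satisfies $\mathcal H(V^*)=0$ and $V^*(T,\cdot)=\phi$.

Under Assumption 2, the same formulas give, for a chain with at most $r$ sites and $s\le T$,
$$
\Psi^*\ge e^{-Cr},\qquad \|\Psi^*\|_{1,2}\le e^{Cr},\qquad \|P_sF\|_{C^2}\le e^{Cr}\|F\|_{C^2}. \tag{4}
$$

The following is the standard verification identity.

**Proposition 3.** *Let $U$ be continuous, of class $C^{1,2}$ on each of finitely many closed time intervals covering $[0,T]$, and with bounded gradient. Put $u_i^U=-R_i^{-1}G_i^\top\nabla_iU$. Under Assumption 1, every control satisfies*
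$$
J(t,x;u)-U(t,x)=\mathbb E\Big[(\phi-U(T,\cdot))(x(T))+\int_t^T\Big(\mathcal H(U)+\tfrac12\sum_i(u_i-u_i^U)^\top R_i(u_i-u_i^U)\Big)ds\Big].
$$

*Proof.* Apply Itô's formula to $U$ and complete the square using (2). The stochastic integral has mean zero because its integrand is bounded. ∎

In particular, $V^*$ is the value function and $u^*=u^{V^*}$ is optimal.

### C. Tensor Trains

The *rank* of a function at cut $b$ is the least number of products $g(x_1,\dots,x_b)h(x_{b+1},\dots,x_N)$ that sum to it. A *tensor train* is a product of matrix valued functions $F_1(x_1)\cdots F_N(x_N)$ whose first factor is a row and whose last is a column. Its inner dimensions are its ranks.

**Theorem 4** ([22]). *Let $F$ lie in a tensor product of $N$ Euclidean spaces of dimension at most $\nu$.*

*(i) A tensor train for $F$ with ranks at most $\rho$ can be reduced, in $O(N\nu\rho^3)$ operations, to one whose ranks equal the cut ranks of $F$.*

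*(ii) Suppose that, at every cut, $F$ is within Euclidean distance $\delta$ of a tensor of rank at most $\rho$ at that cut. Then $F$ is within $\sqrt{N-1}\,\delta$ of a tensor train with ranks at most $\rho$.*

The reduction in (i) consists of two sweeps of rank factorizations. Nothing is truncated, so Gaussian elimination suffices.

## III. LOCAL RELAXATION OF THE HJB PDE

The finite horizon form of the relaxation in [4] asks for positive functions with
$$
\begin{gathered}
(\partial_t+\Lambda+W)\Psi_l\ \ge\ 0\ \ge\ (\partial_t+\Lambda+W)\Psi_u,\\
\Psi_l(T,\cdot)\le e^{-\phi/\lambda}\le\Psi_u(T,\cdot).
\end{gathered} \tag{5}
$$
We build these functions from solutions on short pieces of the chain. No semidefinite program is needed.

### A. Overlapping Windows

For an interval $I$ of sites, the *window problem* keeps the sites in $I$ and sets $x_j=0$ in their data whenever $j\notin I$. It satisfies the same assumptions as the full chain. Its data carry a superscript $I$, and its value and desirability functions are $V_I$ and $\Psi_I$.

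Fix $r\ge4$. If $N\ge2r$, divide the chain into consecutive segments $S_1,\dots,S_M$, with $M\ge2$ and between $r$ and $2r$ sites in each. Define
$$
\hat V=\sum_{k=1}^{M-1}V_{S_k\cup S_{k+1}}-\sum_{k=2}^{M-1}V_{S_k}. \tag{6}
$$
If $N<2r$, the whole chain is the only window and $\hat V=V^*$.

### B. Solution on One Window

Let Assumption 2 hold, and consider a chain with at most $p$ sites, where $p\ge2$ is an integer. Define $\Pi_{k,l}$ by
$$
(\Lambda+zW)^k=\sum_lz^l\,\Pi_{k,l}.
$$
Thus $\Pi_{k,l}$ is the sum of all words of length $k$ in $\Lambda$ and $W$ that contain $W$ exactly $l$ times. We approximate $P_s$ by
$$
\mathcal T_{m,Q}(s)=\sum_{k\le Q}\sum_{l\le m}\frac{s^k}{k!}\,\Pi_{k,l}.
$$
The two cutoffs have different roles. The diffusion forces $Q$ to be of order $p^2$, but it does not couple different sites. The ranks are governed by $m$, which need only be of order $p$.

Put $a=A\max\{1,1/\lambda\}$ and $t_0=T/\lceil4aDT\rceil$. Start from $F_0=\sum_{l\le m_0}(-\phi/\lambda)^l/l!$. For $j=1,\dots,T/t_0$ and $0\le s\le t_0$, set
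$$
\tilde\Psi(T-(j-1)t_0-s,\cdot)=\mathcal T_{m_j,Q_j}(s)F_{j-1},\qquad F_j=\mathcal T_{m_j,Q_j}(t_0)F_{j-1}. \tag{7}
$$
The function $\tilde\Psi$ is continuous and piecewise polynomial in time. Its coefficients are computed as tensor trains from
$$
\Pi_{k+1,l}F=\Lambda\Pi_{k,l}F+W\Pi_{k,l-1}F, \tag{8}
$$
with an exact rank reduction after each step.

### C. Controller Synthesis

Compute $\tilde\Psi_I$ for every window in (6), with a common $p\ge4r$. Let $\tilde V$ be (6) with each $V_I$ replaced by $-\lambda\log\tilde\Psi_I$. With $\eta=\epsilon/(2+2T)$, the output is
$$
\begin{gathered}
V_u=\tilde V+\eta(1+T-t),\qquad V_l=\tilde V-\eta(1+T-t),\\
\Psi_l=e^{-V_u/\lambda},\qquad \Psi_u=e^{-V_l/\lambda},\qquad u_i^\epsilon=-R_i^{-1}G_i^\top\nabla_i\tilde V .
\end{gathered} \tag{9}
$$
At each time, $\Psi_l$ and $\Psi_u$ are quotients of products of short tensor trains.

## IV. ANALYSIS

We first prove locality, which controls the error of (6). We then bound the error and the ranks in (7), and combine the estimates.

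### A. Locality of the Optimal Controller

To compare chains of different lengths, extend each one to all sites of $\mathbb Z$ with zero data.

**Theorem 5.** *Under Assumption 1, $|\nabla_iV^*|\le C$. Moreover, there is an $\alpha\in(0,1]$ with the following property. Let two chains with the same parameters have value functions $V$ and $V'$. If their data coincide at all sites $j$ with $|j-i|\le d$, and $x_j=x_j'$ at those sites, then*
$$
|\nabla_iV(t,x)-\nabla_iV'(t,x')|\le Ce^{-\alpha d}\qquad\text{for all }t\in[0,T].
$$

*Proof.* The estimates are uniform over horizons at most $T$, so take $t=0$. Call the data, initial state and noise path of a site its *record*. Define
$$
h_j=\phi_j(X(T))+\int_0^Tq_j(X)\,ds,\qquad \Theta=\frac1\lambda\sum_jh_j,\qquad g=\sum_j\nabla_ih_j .
$$
Let $\mu$ be the probability measure with density proportional to $e^{-\Theta}$ with respect to the product Wiener measure. Then $\nabla_iV(0,x)=\mathbb E_\mu g$. Primes refer to the second chain.

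*Step 1: influence of distant records.* Suppose two collections of records agree within distance $k\ge0$ of site $j$. The noise cancels in $X_j-X_j'$. For $k=0$, Assumption 1 gives
$$
\Big|\frac{d}{ds}(X_j-X_j')\Big|\le A|X_j-X_j'|+A .
$$
For $k\ge1$, the last term can be replaced by $A$ times the sum of the differences at the two neighbors. Around each neighbor the records agree within distance $k-1$. Induction and Gronwall's inequality give $|X_j(s)-X'_j(s)|\le(Cs)^{k+1}/(k+1)!$. Consequently
$$
\sup_s|X_j-X_j'|+|h_j-h_j'|\le C2^{-k}. \tag{10}
$$
For $k=0$, the bound on $h_j$ uses the bounded dependence of the costs on the neighbors. These estimates hold for all noise paths.

*Step 2: the observable $g$.* The matrices $Y_j=\partial X_j/\partial x_i$ satisfy
$$
\dot Y_j=\sum_{|l-j|\le1}\partial_lf_j(X)\,Y_l,\qquad Y_j(0)=\delta_{ij}\,\mathrm{Id}.
$$
Gronwall's inequality gives $\sum_j2^{|j-i|}|Y_j|\le C$. Hence $|g|\le C$, which proves the first claim.

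Now let the records agree within distance $k$ of $i$. Along the two trajectories, the first derivatives of $f_j,q_j,\phi_j$ differ by at most $C2^{|j-i|-k}$. This follows from (10) when $|j-i|<k$, and from boundedness otherwise. The equation for $Y-Y'$ therefore has forcing of $\ell^1$ norm at most $C2^{-k}$. Thus $\sum_j|Y_j-Y_j'|\le C2^{-k}$, and the chain rule gives
$$
|g-g'|\le C2^{-k}. \tag{11}
$$

*Step 3: conditional laws.* Say that site $j$ has *level* $|j-i|$. Fix $1\le k\le d+1$. Write $y$ for the noise paths of levels below $k$, and $z$ for the records of all other levels. The data and initial states below level $k$ are common to both chains. In either chain, the conditional density of $y$ given $z$ is therefore proportional to the same function $e^{-\Theta(y,z)}$.

Suppose $z$ and $z'$ agree on the $s\ge0$ levels $k,\dots,k+s-1$. We bound the oscillation in $y$ of $\Theta(y,z)-\Theta(y,z')$, using (10) in two ways.

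- If $j$ has level $l<k+s/2$, then $|h_j(y,z)-h_j(y,z')|\le C2^{-(k+s-1-l)}$.
- If $j$ has level $l\ge k+s/2$, then $h_j(\cdot,z)$ and $h_j(\cdot,z')$ each have oscillation at most $C2^{-(l-k)}$.

Each level has at most two sites, so the total oscillation is at most $\beta_s:=C2^{-s/2}$. The ratio of the two normalized conditional densities lies in $[e^{-\beta_s},e^{\beta_s}]$. The same holds for their marginals on level $k-1$. A maximal coupling of these marginals makes the paths of that level equal with probability at least $e^{-\beta_s}$.

*Step 4: coupling.* Draw the paths of levels above $d$ independently from $\mu$ and $\mu'$. Then draw levels $d,d-1,\dots,0$ by maximal coupling, in steps numbered $1,\dots,d+1$. A step *fails* if the two draws differ. Let $\tau_1<\tau_2<\cdots$ be the failing steps, with $\tau_0=0$ and the value $\infty$ when no failure remains.

Condition on the draws up to a finite $\tau_j$. With probability at least $p_0=\exp(-\sum_s\beta_s)>0$, there is no further failure. The probability that $\tau_{j+1}-\tau_j=s+1$ is at most $\beta_s$. For a sufficiently small constant $\gamma>0$, the conditional expectation thus satisfies
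$$
\mathbb E\big[e^{\gamma(\tau_{j+1}-\tau_j)};\ \tau_{j+1}<\infty\big]
\le1-p_0+\sum_s\beta_s\big(e^{\gamma(s+1)}-1\big)\le1-\frac{p_0}{2}.
$$
Iteration gives $\sum_j\mathbb E[e^{\gamma\tau_j};\tau_j<\infty]\le2/p_0$. A failure at a step numbered $d/2$ or higher therefore has probability at most $(2/p_0)e^{-\gamma d/2}$.

If there is no such failure, the records agree within distance $\lfloor d/2\rfloor$ of $i$. By (11) and $|g|,|g'|\le C$,
$$
|\mathbb E_\mu g-\mathbb E_{\mu'}g'|\le C2^{-d/2}+Ce^{-\gamma d/2}. \qquad ∎
$$

The measure $\mu$ is placed on the noise paths and not on the state paths. This is why degenerate noise and unactuated sites cause no difficulty.

**Corollary 6.** *Under Assumption 1, let each site use its optimal input for the window of radius $r\ge1$ around it. The resulting feedback satisfies $J-V^*\le CNe^{-2\alpha r}$ at every $(t,x)$.*

*Proof.* Take $U=V^*$ in Proposition 3. By (2), the integrand is $\frac1{2\lambda}\sum_i\Delta_i^\top\Sigma_i\Delta_i$, where $\Delta_i$ is the difference between the window gradient and $\nabla_iV^*$. Theorem 5 gives $|\Delta_i|\le Ce^{-\alpha r}$. ∎

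**Proposition 7.** *Under Assumption 1, the function (6) satisfies $\hat V(T,\cdot)=\phi$ and $|\mathcal H(\hat V)|\le CNe^{-\alpha r/2}$.*

*Proof.* The case of one window is trivial. Otherwise, subtract the HJB equations of the windows, with their signs in (6). All time derivatives and second derivatives cancel, leaving
$$
\mathcal H(\hat V)=\sum_i\Big[H_i(\nabla_i\hat V)-\sum_{I\ni i}\pm H_i^I(\nabla_iV_I)\Big].
$$
A site in $S_1$ or $S_M$ belongs to one window, in which its data are unchanged. Its bracket is zero.

Let $i\in S_k$ with $1<k<M$. By symmetry, assume that $i$ is at distance at least $(r-1)/2$ from the right end of $S_k$. The windows containing $i$ are
$$
I=S_{k-1}\cup S_k,\qquad I'=S_k\cup S_{k+1},\qquad I''=S_k .
$$
Site $i$ has its original data in $I$, and it has the same data in $I'$ as in $I''$. Put $\Delta=\nabla_iV_{I'}-\nabla_iV_{I''}$, so that $\nabla_i\hat V=\nabla_iV_I+\Delta$. The bracket equals
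$$
(f_i-f_i^{I'})^\top\Delta-\lambda^{-1}(\nabla_iV_I-\nabla_iV_{I''})^\top\Sigma_i\Delta .
$$
The problems $I'$ and $I''$ differ only from the right end of $S_k$ onward. By Theorem 5, $|\Delta|\le Ce^{-\alpha r/2}$, and the other factors are bounded. Summing over $i$ proves the residual bound. Finally, $\phi_i^I+\phi_i^{I'}-\phi_i^{I''}=\phi_i$ gives the terminal condition. ∎

### B. Accuracy and Rank of the Window Solutions

**Proposition 8.** *Under Assumption 2, for a chain with at most $p$ sites, there are cutoffs $m_j=O(p)$ and $Q_j=O(p^2)$ such that (7) satisfies $\|\tilde\Psi-\Psi^*\|_{1,2}\le e^{-p}$. The cutoffs depend only on $p$ and the fixed parameters.*

*Proof.* Let $F$ have degree at most $K$, where $K\ge p$ is an integer. The operator $e^{s\Lambda}$ multiplies each Fourier coefficient by a number in $(0,1]$. Also
$$
\|WF\|\le a(p+K)\|F\|,\qquad \deg WF\le K+D .
$$
Define $E_l(s)=\sum_ks^k\,\Pi_{k,l}F/k!$. This series converges in the finite dimensional space of polynomials of degree at most $K+lD$. By (8), $\partial_sE_l=\Lambda E_l+WE_{l-1}$. Hence $E_0(s)=e^{s\Lambda}F$ and
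$$
E_l(s)=\int_0^se^{(s-s')\Lambda}\,WE_{l-1}(s')\,ds'\qquad(l\ge1).
$$
For $s\le t_0\le1/(4aD)$, it follows that
$$
\|E_l(s)\|\le\frac{(as)^l}{l!}\prod_{j=0}^{l-1}(2K+jD)\,\|F\|
\le4^{-l}\binom{2K+l-1}{l}\|F\|\le4^K2^{-l}\|F\|. \tag{12}
$$
Taking one derivative in $s$, or up to two in $x$, multiplies this bound by at most $C(K+lD)^2$. So $\sum_lE_l$ is a classical periodic solution of $\partial_sE=(\Lambda+W)E$ with initial value $F$. By Itô's formula it equals $P_sF$.

Fix a constant $c$, and suppose $K=O(p)$ and $\|F\|\le e^{O(p)}$. By (12), for some $m=O(p)$ the terms with $l>m$ total at most $e^{-cp}$ in $\|\cdot\|_{1,2}$.

In a word with at most $m$ letters $W$, all intermediate degrees are $O(p)$, so each letter increases the norm by a factor at most $Cp^2$. Hence
$$
\sum_{l\le m}\|\Pi_{k,l}F\|\le(Cp^2)^k\|F\|.
$$
Because of the factor $1/k!$, for some $Q=O(p^2)$ the terms with $l\le m$ and $k>Q$ also total at most $e^{-cp}$, derivatives included. Thus, on $0\le s\le t_0$,
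$$
\|(\mathcal T_{m,Q}(s)-P_s)F\|_{1,2}\le2e^{-cp}. \tag{13}
$$
The output $\mathcal T_{m,Q}(t_0)F$ again has degree $O(p)$ and norm $e^{O(p)}$.

Since $\|\phi/\lambda\|\le ap$, some $m_0=O(p)$ gives $\|F_0-e^{-\phi/\lambda}\|_{C^2}\le e^{-cp}$, with $\deg F_0=O(p)$ and $\|F_0\|\le e^{ap}$. The number of stages is a constant, so the cutoffs can be chosen successively to give (13) at every stage.

The error during stage $j$ is
$$
(\mathcal T_{m_j,Q_j}(s)-P_s)F_{j-1}+P_s\big(F_{j-1}-\Psi^*(T-(j-1)t_0,\cdot)\big).
$$
By (4) and $\partial_sP_s=(\Lambda+W)P_s$, each stage amplifies the earlier error by at most $e^{Cp}$, with $C$ independent of $c$. A sufficiently large $c$ completes the proof. ∎

**Proposition 9.** *With these cutoffs, all functions computed in (7) and (8) have cut ranks at most $\exp(O(\sqrt p\log p))$. The computation takes $\exp(O(\sqrt p\log p))$ operations.*

*Proof.* Let $F$ have degree $O(p)$ and cut ranks at most $\rho$. Let $l\le m=O(p)$ and $k\le Q=O(p^2)$. We claim that $\Pi_{k,l}F$ has cut ranks at most $\rho\exp(O(\sqrt p\log p))$.

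Every word of $\Pi_{k,l}$ maps $F$ to a polynomial of degree $O(p)$. Such polynomials lie in a tensor product of spaces of dimension $\nu=O(p^n)$. Their ranks at adjacent cuts therefore differ by a factor at most $\nu$.

Fix a cut $b$ and put $w=\lceil\sqrt p\rceil$. If fewer than $2w$ sites lie to its right, the rank is at most $\nu^{2w}$. Otherwise consider the cuts $b_j=b+2(j-1)$ for $j=1,\dots,w$. The only part of $\Lambda+W$ that acts across $b_j$ is
$$
U_j=W_{b_j}+W_{b_j+1}.
$$
Different $U_j$ contain different terms of $W$. Expanding the data in Fourier monomials writes $U_j$ as a sum of at most $C$ tensor products of operators on the two sides of $b_j$.

Put $W'=W-\sum_jU_j$. Then $\Pi_{k,l}F$ is the sum of at most $(m+1)^w$ *pieces*, namely the coefficients of $z^ly_1^{l_1}\cdots y_w^{l_w}$ in
$$
\Big(\Lambda+zW'+z\sum_jy_jU_j\Big)^kF,\qquad l_1+\dots+l_w\le l. \tag{14}
$$
Fix one piece, and choose $j$ with $l_j\le m/w$.

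Give numerical values to all variables except $y_j$. The operator inside the parentheses becomes $\mathcal A_-+\mathcal A_++zy_jU_j$. Here $\mathcal A_-$ and $\mathcal A_+$ act on opposite sides of $b_j$, so they commute. The coefficient of $y_j^{l_j}$ in the $k$th power is
$$
z^{l_j}\sum_{e_0+\dots+e_{l_j}=k-l_j}(\mathcal A_-+\mathcal A_+)^{e_0}\,U_j\cdots U_j\,(\mathcal A_-+\mathcal A_+)^{e_{l_j}} .
$$
By the binomial theorem, this is a sum of at most $(C(Q+1)^2)^{l_j+1}$ tensor products across $b_j$. Applying one tensor product to $F$ does not increase its rank at $b_j$.

The expression (14) has degree at most $Q$ in each of the other $w$ variables. By polynomial interpolation, the piece is a linear combination of at most $(Q+1)^w$ of the evaluations just considered. This bounds its rank at $b_j$. Move the cut back to $b$ and sum over the pieces. The rank of $\Pi_{k,l}F$ at $b$ is at most
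$$
\rho\,(m+1)^w\,\nu^{2w}\,(Q+1)^w\,\big(C(Q+1)^2\big)^{m/w+1}=\rho\exp(O(\sqrt p\log p)).
$$
This proves the claim.

The claim also covers the powers of $\phi$ in $F_0$: take $F=1$, and replace $\Lambda$ by $0$ and $W_i$ by $-\phi_i/\lambda$. Each later stage sums $O(p^3)$ functions $\Pi_{k,l}F$, and there is a constant number of stages. This gives the rank bound.

Finally, $\Lambda$ and $W$ are sums of $O(p)$ tensor products of single-site operators. One use of (8) thus enlarges the stored ranks by a factor $O(p)$, after which Theorem 4(i) restores the cut ranks. There are $O(p^3)$ such steps. ∎

### C. Bound on the Cost and the Running Time

**Theorem 10.** *Fix $n,A,D,T,\lambda$. Let the chain (1) satisfy (2) and Assumption 2. Let $0<\epsilon\le1/10$ and $L=\log(N/\epsilon)$. With suitable $r,p=O(L)$, the procedure of Section III takes at most*
$$
N\exp\big(C\sqrt L\log L\big)=N(N/\epsilon)^{o(1)}
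$$
*arithmetic operations, and its output has the following properties.*

*(i) The functions $\Psi_l,\Psi_u$ satisfy (5).*

*(ii) At every $(t,x)$,*
$$
V_l\le V^*\le J(t,x;u^\epsilon)\le V_u\le V_l+\epsilon .
$$

*(iii) Each $u_i^\epsilon$ depends only on $t$ and the states within distance $CL$ of site $i$. It can be evaluated in $\exp(C\sqrt L\log L)$ operations.*

*Proof.* Each window has at most $4r$ sites. Take $p$ to be a sufficiently large constant multiple of $r$. By (4) and Proposition 8, every $\tilde\Psi_I$ is positive and
$$
\|-\lambda\log\tilde\Psi_I-V_I\|_{1,2}\le e^{-r}.
$$
Each site lies in at most three windows. The drifts and the gradients $\nabla_iV_I$ are bounded by $C$. Hence $|\mathcal H(\tilde V)-\mathcal H(\hat V)|\le CNe^{-r}$, and Proposition 7 gives
$$
|\mathcal H(\tilde V)|+|\tilde V(T,\cdot)-\phi|\le CNe^{-\alpha r/2}.
$$
Choose $r=O(L)$ so that the right side is at most $\eta$. By (9),
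$$
\mathcal H(V_u)\le0\le\mathcal H(V_l),\qquad V_l(T,\cdot)\le\phi\le V_u(T,\cdot).
$$
Identity (3) now gives (i).

Proposition 3 with $U=V_l$ shows that every control costs at least $V_l$. With $U=V_u$ and $u=u^\epsilon$, it shows that $J\le V_u$. Also $V_u-V_l\le2\eta(1+T)=\epsilon$. This proves (ii).

There are $O(N)$ windows, so Proposition 9 gives the running time. The input $u_i^\epsilon$ is a combination of at most three quotients $\nabla_i\tilde\Psi_I/\tilde\Psi_I$ with $i\in I$. Multiplying out these tensor trains proves (iii). ∎

### D. Rank of the Value Function

Many solvers store the value function itself as one tensor train. The preceding estimates also bound the ranks needed for this.

**Theorem 11.** *Let Assumption 2 hold. For every $\sigma>0$ there is a $C_\sigma$, depending only on $\sigma$ and the fixed parameters, with the following properties at every time $t$.*

*(i) For every cut and $\delta\in(0,1)$, the function $V^*(t,\cdot)$ is uniformly within $\delta$ of a function of rank at most $C_\sigma\delta^{-\sigma}$ at that cut.*

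*(ii) For $\epsilon\in(0,1)$, a tensor train with ranks at most $C_\sigma(N/\epsilon)^\sigma$ approximates $V^*(t,\cdot)$ with root mean square error at most $\epsilon$ on $[-\pi,\pi]^{nN}$.*

*Proof.* Suppress $t$ and write $x=(y,z)\in[-\pi,\pi]^{nN}$ at the cut $b$. Define
$$
\Gamma(y,z)=\frac{\Psi^*(y,z)\,\Psi^*(0,0)}{\Psi^*(y,0)\,\Psi^*(0,z)} .
$$
Then $V^*+\lambda\log\Gamma$ has rank at most two, so it suffices to approximate $\log\Gamma$.

*Step 1: approximation of $\Gamma$.* We have
$$
-\lambda\log\Gamma=\sum_{i\le b}\int_0^1y_i^\top\big[\nabla_iV^*(sy,z)-\nabla_iV^*(sy,0)\big]ds. \tag{15}
$$
By Theorem 5, term $i$ is at most $Ce^{-\alpha(b-i)}$ in absolute value. Thus $|\log\Gamma|\le C$.

Let $I=[b-r+1,b+r]\cap[1,N]$ with $r\ge4$, and form $\Gamma_I$ from $\Psi_I$ in the same way. Compare (15) for $\Gamma$ and $\Gamma_I$. In each sum, the terms with $b-i>r/2$ total at most $Ce^{-\alpha r/2}$. Each remaining term differs between the sums by at most $Ce^{-\alpha(r-b+i)}$, again by Theorem 5. Hence $|\Gamma-\Gamma_I|\le Ce^{-\alpha r/2}$.

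Replace the factor $\Psi_I(y,z)$ in $\Gamma_I$ by $\tilde\Psi_I(y,z)$, with $p$ a large multiple of $r$. The other factors do not change the rank at $b$. By (4) and Propositions 8 and 9, the resulting function $\Gamma^{(r)}$ satisfies
$$
|\Gamma-\Gamma^{(r)}|\le Ce^{-\alpha r/2},\qquad \operatorname{rank}\Gamma^{(r)}\le e^{C\sqrt r\log r}. \tag{16}
$$

*Step 2: the logarithm.* Fix $\tau\in(0,1)$. Let $[F]$ be the infimum of $\sum_j|c_j|^\tau$ over all expansions $F=\sum_jc_jg_j(y)h_j(z)$ with continuous factors bounded by one. This quantity is countably subadditive and submultiplicative, and $[cF]=|c|^\tau[F]$.

A continuous function of rank $\rho$ satisfies $[F]\le\rho\sup|F|^\tau$. Indeed, by Auerbach's lemma the span of the sections $F(\cdot,z)$ has a basis of unit vectors whose coordinate functionals have norm one.

Choose a constant $\bar\Gamma\ge\sup\Gamma$. Then $Z=1-\Gamma/\bar\Gamma$ takes values in $[0,\theta_0]$ for a constant $\theta_0<1$. Fix $\theta\in(\theta_0,1)$, and write $Z=Z_0+Z_1$ with $Z_0=1-\Gamma^{(r)}/\bar\Gamma$. Telescoping (16) gives
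$$
[Z_1]\le\sum_{j\ge r}Ce^{C\sqrt j\log j-\tau\alpha j/2}.
$$
We can therefore fix $r$, independently of $N$, so that $|Z_0|\le\theta$ and $[Z_1]\le(1-\theta^\tau)/2$.

Let $\rho_0$ be the resulting bound on the rank of $Z_0$. The multinomial theorem shows that $Z_0^j$ has rank at most $(j+1)^{\rho_0}$. Hence
$$
[Z^k]\le\sum_{j=0}^k\binom kj[Z_0^j]\,[Z_1]^{k-j}\le(k+1)^{\rho_0}\Big(\frac{1+\theta^\tau}{2}\Big)^k .
$$
Since $\log\Gamma=\log\bar\Gamma-\sum_{k\ge1}Z^k/k$, we obtain $[\log\Gamma]<C_\tau$ for a constant $C_\tau$.

Take an expansion with $\sum|c_j|^\tau\le C_\tau$ and keep its $\rho$ largest terms. Each discarded coefficient is at most $(C_\tau/\rho)^{1/\tau}$ in modulus. The uniform error is therefore at most $C_\tau^{1/\tau}\rho^{1-1/\tau}$. The choice $\tau/(1-\tau)=\sigma$ proves (i).

*Step 3: all cuts together.* Project $V^*$ onto a box of Fourier modes large enough to give root mean square error at most $\epsilon/2$. This projection increases neither cut ranks nor mean square errors. Apply (i) with $\delta=\epsilon/(2\sqrt N)$, and then Theorem 4(ii). ∎

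## V. EXAMPLES

### A. Oscillator Chains

Consider phase oscillators
$$
dx_i=\big(\nu_i+a_i\sin(x_{i-1}-x_i)+b_i\sin(x_{i+1}-x_i)+g_iu_i\big)dt+g_i\sqrt\lambda\,d\omega_i,
$$
with $R_i=1$ and $q_i=\phi_i=1-\cos(x_i-x_{i+1})$. The coefficients are uniformly bounded and otherwise arbitrary, and $g_i\in\{0,1\}$ selects any set of actuated sites. All results above apply. Rings, ladders and couplings of fixed range reduce to chains by grouping sites.

Pendulums with sinusoidal coupling have unbounded velocities. With a smooth velocity cost whose derivatives are bounded, they satisfy Assumption 1, so Theorem 5 and Corollary 6 apply to them.

### B. Monomials and Separated Sums

The format of [6] is a sum of products of univariate functions. It includes every polynomial, with one product for each monomial.

**Proposition 12.** *Let $N=2M$, $n=1$, $f=q=0$, $G_i=B_i=R_i=\lambda=T=1$ and $\phi=\sum_{j\le M}(1-\cos(x_{2j-1}-x_{2j}))$. There is a $c>0$ with the following property. If a positive sum $F$ of products of univariate functions satisfies $|\log F-\log\Psi^*(0,\cdot)|\le cM$ on $[-\pi,\pi]^N$, then it has at least $\lfloor e^{cM}\rfloor$ terms.*

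*Proof.* Here $\Psi^*(0,x)=\prod_j\psi(x_{2j-1}-x_{2j})$, where $\psi$ is a Gaussian smoothing of $e^{\cos\theta-1}$. Its Fourier coefficients are positive, so $\beta=\psi(\pi)/\psi(0)<1$.

Restrict $x$ to $\{0,\pi\}^N$. Index the rows of a matrix by the odd coordinates and its columns by the even coordinates. The entries of $\Psi^*$ are $\psi(0)^M\beta^d$, where $d$ is the Hamming distance between the two indices.

For small $c$, the Gilbert-Varshamov bound gives $\lfloor e^{cM}\rfloor$ indices at mutual distance at least $M/4$. On this principal submatrix of $F$, each off-diagonal row sum is at most $e^{3cM}\beta^{M/4}$ times the diagonal entry. For small $c$ this factor is less than one, so the submatrix is nonsingular. Each product contributes rank at most one. ∎

### C. Sparse Networks That Are Not Chains

**Proposition 13.** *Replace the chain by an arbitrary cubic graph, with the data at a vertex depending on that vertex and its neighbors. For some fixed $n,A,D,T,\lambda$, it is NP-hard to approximate $V^*(0,0)$ within additive error $N$.*

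*Proof.* Use the dynamics and running cost of Proposition 12, and let
$$
\phi=\frac\kappa2\sum_{\{i,j\}\text{ an edge}}(1+\cos x_i\cos x_j),\qquad\kappa\ge2 .
$$
Let $U$ be the least number of edges left uncut by a bipartition. The cost is multilinear in the cosines, so its minimum is $\kappa U$, attained in $\{0,\pi\}^N$.

With probability at least $(c\kappa^{-1/2})^N$, each $\omega_i(1)$ lies within $\kappa^{-1/2}$ of its coordinate in this minimizer. Here $c>0$ is absolute. On that event $\phi\le\kappa U+3N/4$. Therefore
$$
\kappa U\le V^*(0,0)\le\kappa U+C_0N\log\kappa
$$
for an absolute constant $C_0$.

The maximum cut is $3N/2-U\ge3N/4$. An approximation of $V^*(0,0)$ within $N$ thus gives it with relative error at most an absolute multiple of $\kappa^{-1}\log\kappa$. Approximating the maximum cut of a cubic graph within some fixed relative error is NP-hard [23]. It suffices to fix $\kappa$ large enough. ∎

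### D. Chains Without Noise

If the noise is removed, so that (2) fails, Theorem 5 is false.

**Proposition 14.** *Let $N\ge2$, $\dot x_i=u_i\in\mathbb R$, $R_i=T=1$, $q=0$ and $\phi=5\sum_{i<N}(1-\sin x_i\sin x_{i+1})$. From the initial state $(0,\dots,0,\pm1)$, every optimal control satisfies $\pm u_1\ge\pi/6$.*

*Proof.* Optimal controls are constant, $u=y-x$, where $y$ minimizes $\frac12|y-x|^2+\phi(y)$. By symmetry take $x_N=1$. Replace each $y_i$ by its distance $\bar y_i$ to $\pi\mathbb Z$. No term of the objective increases, so $\bar y$ is also a minimizer and no term changes.

Now move $\bar y_i$ and $\bar y_{i+1}$ to $\pi/2$. This adds at most $\pi^2/4$ to the quadratic part, removes the $i$th coupling term, and increases no other coupling term. Minimality gives
$$
|\sin y_i\sin y_{i+1}|\ge1-\pi^2/20>1/2 .
$$
Since no term changed between $y$ and $\bar y$, all $\sin y_i$ have the same sign, $y_N\in[0,\pi/2]$ and $|y_1|\le\pi/2$. Hence $u_1=y_1\ge\pi/6$. ∎

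## VI. CONCLUSION

For linearly solvable chains with constant input matrices, trigonometric polynomial data and fixed parameters, guarantees of the kind given in [4] can be obtained in almost linear time. The matched noise turns the optimal control problem into a one-dimensional Gibbs measure, which reduces it to windows of logarithmic length. Linearity then allows each window to be solved in time subexponential in its length.

The results are asymptotic in $N/\epsilon$. The constants in the proofs grow very quickly with $T$, $A$ and $1/\lambda$, and the behavior of the algorithm in floating point arithmetic has not been analyzed. The first exit problem of [4], with state-dependent noise, is not covered, and no claim of asymptotic stabilization is made. Natural next questions are which conditions make Theorem 5 uniform in the horizon, and whether it survives when the noise acts on every control channel but does not satisfy (2).
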